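# A Conditional Cube-Root Threshold for Dominant NMF under Heavy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharyya, Goyal, Kannan and Pani recover the basis $B$ from $A=BC+N$ when $BC$ has dominant features, dominant basis vectors and pure records, and $N$ is small only on average over large sets of columns. If each basis vector has a fraction $w$ of pure records, their theorem needs a noise level $\eta\le w^4/16$ that is also small compared with the individual dominant entries of $B$. We find the best exponent for guarantees that do not depend on those entries.

Let $\beta,\rho$ be the model's two leakage parameters, and allow noise of either sign. Fix the inner dimension $k\ge2$ and $\delta>0$. For small constant $w$, polynomial-time recovery is impossible once $\eta^2(\eta+\beta+\rho)\ge w^{1-\delta}$, unless SAT has randomized $2^{n^c}$-time algorithms for every $c>0$. Conversely, polynomial time suffices when $\beta+\rho$ and $\eta^2(\eta+\beta+\rho)/w$ are below a constant depending on $k$ and the mass of the dominant features. Without leakage the threshold is thus $w^{1/3}$, and hardness holds even when $BC$ is block diagonal with two blocks.

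## 1. How much heavy noise can be tolerated

A $d\times n$ real matrix $N$ is *heavy noise of level $\eta$ at scale $\varepsilon$* if

$$\frac1{|T|}\Big\|\sum_{j\in T}N_{\cdot,j}\Big\|_1\le\eta\qquad\text{whenever }T\subseteq[n],\ |T|\ge\varepsilon n.\tag{1}$$

We observe $A=BC+N$, where $B$ ($d\times k$) and $C$ ($k\times n$) are non-negative with column sums 1. The structural conditions follow Bhattacharyya et al. (2016).

- **A1, Dominant Features.** There are disjoint sets $S_1,\dots,S_k\subseteq[d]$ with $\sum_{i\in S_l}B_{il}\ge p_0$, and $B_{il'}\le\rho B_{il}$ for $i\in S_l$, $l'\ne l$.
- **A2, Dominant Basis Vectors.** There is a partition $T_1,\dots,T_k$ of $[n]$ with $|T_l|\ge wn$, and $C_{l'j}\le\beta$ for $j\in T_l$, $l'\ne l$.
- **A3, Pure Records.** For each $l$, at least $wn$ columns have $C_{lj}=1$.

Their algorithm TSVDNMF takes $\eta=\varepsilon^2$ and requires $\varepsilon\le w^2/4$. It also requires $\varepsilon=O(\gamma)$, where $\gamma$ is the smallest dominant entry $B_{il}$, $i\in S_l$. We show that for small leakage $\gamma$ can be removed and the exponent 4 greatly lowered, and we locate the point where improvement must stop.

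The *error* of an output $\hat B$ is $\max_l\|\hat B_{\cdot,l}-B_{\cdot,l}\|_1$, minimized over orderings of its columns.

**Theorem 1.** *Fix $k\ge2$, $\delta>0$ and $\kappa\ge1$, and let $w>0$ be a sufficiently small constant. Let $\eta\in(0,1]$ and $\beta,\rho\in[0,1/4]$ be constants with*

$$\eta^2(\eta+\beta+\rho)\ge w^{1-\delta}.$$

*Suppose a randomized polynomial-time algorithm achieves error at most $1/10$, with probability at least $2/3$, on all inputs satisfying A1–A3 with $p_0=3/4$ and (1) with $\varepsilon=w^\kappa$. Then for every $c>0$, SAT instances of size $n$ can be decided in randomized time $O(2^{n^c})$.*

*When $\beta=\rho=0$, it suffices that the algorithm works when the columns of $B$ have disjoint supports and every record is pure.*

**Theorem 2.** *For every $k\ge2$ and $p_0>0$ there is $c>0$ with the following property. Suppose A1, A2 and (1) hold with*

$$\varepsilon\le w,\qquad\beta+\rho\le c,\qquad\eta^2(\eta+\beta+\rho)\le cw.$$

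*Then a polynomial-time algorithm, given $A$ and the parameters, achieves error $O_{k,p_0}(\eta+\beta)$, and this is at most $1/10$. If exponential time is allowed, the last condition can be replaced by $\eta\le c$.*

Thus, for fixed $k$, fixed $p_0\le3/4$ and small leakage, and under the stated assumption on SAT, the noise level that efficient algorithms can tolerate is

$$\min\Big\{w^{1/3},\ \sqrt{w/(\beta+\rho)}\Big\}$$

up to a factor $w^{o(1)}$. The basis remains identifiable at a noise level independent of $w$.

**Where the exponent comes from.** Informally, a rare basis vector supported on a fraction $1/Q$ of the features contributes a normalized singular value $\sqrt{wQ}$. To hide it, this must be at most about $\eta$. Its features must also receive their ordinary share $1/Q$ of the mass of the other records. Only leakage and noise can supply that share, so $1/Q\lesssim\eta+\beta+\rho$.

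**Scope.** In our hard instances $\gamma$ is not bounded below. The columns of $A$ sum to 1 but may have negative entries and $\ell_1$ norm above 1, as happens with Gaussian noise. Theorem 2 needs smaller leakage than TSVDNMF does, so it does not contain that algorithm's guarantee.

**Earlier work.** The hardness results for general NMF (Vavasis, 2009; Arora et al., 2012) do not apply to separable inputs with fixed $k$. Latent polytope algorithms (Bhattacharyya & Kannan, 2020; Bhattacharyya et al., 2023) bound the noise in spectral norm and need it to be $O(\sqrt w)$. Condition (1) is a form of resilience (Steinhardt et al., 2018). The closest lower bounds we know are those of Hopkins & Li (2019). They prove constant-factor hardness of certifying Euclidean resilience under the small-set expansion hypothesis, and hardness of estimation under a strengthening of it. Theorem 1 gives a sharp exponent for the recovery problem itself. Its assumption, used by Khot (2006), follows from the randomized exponential time hypothesis.

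Several ingredients are borrowed.

- Hardness of decoding inside the unique-decoding radius is due to Kudria & Luo (2026). Lemma 1 is a statement of this kind, and we claim no novelty for it. Our proof draws on low-degree codes (Dinur & Guruswami, 2013; Khot & Saket, 2014) and flat extensions (Curto & Fialkow, 1996).
- Expanding systems of linear relations were built from low-rank matrices by Golowich (2023) and from minors by Mao (2026).
- Querying a whole subspace follows Samorodnitsky & Trevisan (2009) and Chan (2016).
- The passage from resilience to bounded variance in Section 3 follows an idea of Steinhardt et al. (2018).

The main difficulty is that (1) must hold for every large set of columns in the instance that *contains* the hidden solution. The usual soundness of a reduction says nothing about that instance.

## 2. A lower bound for every efficient algorithm

### 2.1. Notation and tools

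Let $\mathbb F=\mathbb F_q$, where $q\ge4$ is a power of two, and let $\chi(c)=(-1)^{\mathrm{Tr}\,c}$. We write $\mu(f)$ for the mean of $f$ under $\mu$. We use three known results.

- **Isolation** (Valiant & Vazirani, 1986). A randomized polynomial-time map sends formulas to quadratic systems over $\mathbb F_2$. Unsatisfiable formulas give unsolvable systems. Satisfiable ones give exactly one solution with inverse-polynomial probability.
- **Additivity testing** (Blum et al., 1993). If a map $G$ between finite abelian groups has $\Pr[G(x)+G(x')\ne G(x+x')]=\zeta$, it differs from some homomorphism on an $O(\zeta)$ fraction of inputs.
- **Repetition** (Rao, 2011). For each $\zeta>0$ and each bound on the answer alphabets, the following holds for all large $t$, uniformly over two-prover games. If a game has value $v$, no strategy for $t$ parallel copies wins at least $(v+\zeta)t$ of them with probability above $\zeta$.

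Throughout this section we start from a quadratic system in $n_0$ variables with a unique solution $x^*$. Five lemmas prepare the reduction.

### 2.2. A hard decoding problem

**Lemma 1.** *For fixed $\xi\in(0,1)$, one can compute in randomized polynomial time an $\mathbb F$-space $V$, vectors $g_1,\dots,g_{n_1}\in V$ and bits $b_j$ such that, with probability at least $0.9$:*

1. *every nonzero $\phi\in V^*$ is nonzero on at least a quarter of the $g_j$;*
2. *some $\phi^*\in V^*$, from which $x^*$ is efficiently computable, has $\phi^*(g_j)=b_j$ for all but a fraction $\xi$ of the $j$.*

*Proof.* Put $R=\lceil10/\xi\rceil$, $j_0=2R+1$ and $e=4(R+1)j_02^{j_0}$. Let $\mathcal P_j$ be the space of functions $\mathbb F_2^{n_0}\to\mathbb F_2$ of degree at most $j$. Let $V_0$ be the quotient of $\mathcal P_e$ by the span of the constant 1 and all products $Ep$, where $E=0$ is an equation of the system and $p\in\mathcal P_{e-2}$.

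Fix a nonzero $\psi\in V_0^*$. For a uniform $H\in\mathbb F_2^{e\times n_0}$, put $\psi_H(u)=\psi(\mathbf 1[Hx=u])$. Then $\psi(P(Hx))=\sum_u\psi_H(u)P(u)$ for every function $P$. We claim that $\psi_H$ has more than $R$ nonzero values with probability at least $1/4$. Let $r_j$ be the rank of the form $\langle p,p'\rangle=\psi(pp')$ on $\mathcal P_j$.

*Case 1: $r_{j_0}>R$.* By multilinearity, a nonzero functional on $\mathcal P_{j_0}$ is nonzero on a product of $j_0$ random affine functions with probability at least $2^{-j_0}$. Sample such products until $R+1$ of them are independent modulo the radical. Then sample more until we have a nonsingular $(R+1)\times(R+1)$ matrix $(\psi(p_ip'_{i'}))$.

The expected number of samples is at most $2(R+1)2^{j_0}$. So with probability at least $1/2$, the rows of $H$ suffice to supply all their linear parts. The matrix is then a sum of matrices of rank at most one, one for each nonzero value of $\psi_H$. The claim follows.

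*Case 2: $r_{j_0}\le R$.* Choose $j\in[R,2R]$ with $r_j=r_{j+1}$. Then $\mathcal P_j$ maps onto the quotient $\mathcal A$ of $\mathcal P_{j+1}$ by its radical. Define $X_i[p]=[x_ip]$ for $p\in\mathcal P_j$. The identity $\langle x_ip,p'\rangle=\langle p,x_ip'\rangle$ shows that $X_i$ is a well-defined self-adjoint operator on $\mathcal A$.

Since $\langle X_i[p],X_{i'}[p']\rangle=\psi(x_ix_{i'}pp')$, these operators commute, are idempotent, and satisfy every equation of the system. They are therefore simultaneously diagonalizable, and every joint eigenvalue is a solution. Hence $X_i=x_i^*I$, and $\psi(p)=p(x^*)\psi(1)=0$ on $\mathcal P_R$.

Let $e_1\le e$ be the least degree on which $\psi$ is nonzero. Applying $\psi$ to products of $e_1$ linear functions gives a nonzero alternating form. The kernel of a nonzero alternating $i$-form has codimension at least $i$. So this form is nonzero on the first $e_1$ rows of $H$ with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$.

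In that event $\psi_H$ is nonzero and orthogonal to all polynomials of degree at most $R$. Such polynomials can isolate one point among any $R$, so the claim holds again.

Now let $p=\mathbf 1[Hx=u]$ with $H,u$ uniform. We have $\Pr[\psi(p)=1]\ge R2^{-e}/4$, whereas $\Pr[p(x^*)=1]=2^{-e}$. Let $g$ be a uniform $\mathbb F_2$-combination of $\lceil4\cdot2^e/R\rceil$ independent copies of $p$. Then

$$\Pr[\psi(g)=1]\ge0.3,\qquad\Pr[g(x^*)=1]\le5/R\le\xi/2.$$

By linear algebra, find a functional $\psi_0$ on $\mathcal P_e$ that kills all the products $Ep$ and has $\psi_0(1)=1$. Set $\phi^*(g)=g(x^*)+\psi_0(g)$, and attach the bit $\psi_0(g)$ to $g$. Hoeffding's inequality and a union bound show that $O(\dim V_0+\xi^{-2})$ samples give both properties over $\mathbb F_2$.

Finally take $V=V_0\otimes\mathbb F$. Property 1 persists because a nonzero $\phi$ has a nonzero $\mathbb F_2$-coordinate on $V_0$. □

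Assume from now on that both properties hold. In particular the $g_j$ span $V$. Let $\nu$ be the law of $cg_j$ for uniform $j$ and $c\in\mathbb F^*$.

Let $D$ be a constant multiple of 3, and let $m$ be the least integer with $m^{D/3}>n_1$. We identify $x\in(\mathbb F^m)^D$ with the pure tensor $x_1\otimes\dots\otimes x_D$.

**Lemma 2.** *One can compute a linear map $Y:(\mathbb F^m)^{\otimes D}\to V$ and two multilinear maps $I_1,I_2$, each with at most $D$ arguments in $\mathbb F^m$ and with values in $\ker Y$, such that:*

1. *each value of $I_1$ or $I_2$ is an explicit sum of at most $2^D$ pure tensors, and each $g_j$ is the image under $Y$ of such a sum;*
2. *a linear form $\Phi$ that kills all values of $I_1$ and $I_2$ equals $\phi\circ Y$ for some $\phi\in V^*$.*

*Proof.* Let $\mathcal T=(\mathbb F^m)^{\otimes D/3}$, with standard basis $(e_I)$. Let $G:\mathcal T\to V$ send the first $n_1$ basis tensors to the $g_j$ and the others to 0. Take a bilinear form $H$ on $\mathcal T$ whose matrix has row space $\ker G$. As $H\ne0$, there are pure $u_0,v_0$ with $H(u_0,v_0)=1$.

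Let $S$ be the shift $e_i\mapsto e_{i+1}$, $e_m\mapsto0$. Let $\Delta=(\mathrm{Id}+S\otimes S)^{\otimes D/3}$ act on $\mathcal T\otimes\mathcal T$ by pairing corresponding factors. It is invertible and sends a pure tensor to a sum of $2^{D/3}$ pure tensors. For $\mathbf e=e_1^{\otimes D/3}$ we have $\Delta^{-1}(\mathbf e\otimes\mathbf e)=\sum_Ie_I\otimes e_I$. For pure $u,v,v'\in\mathcal T$, define

$$\begin{aligned}
Y(u\otimes\Delta(v\otimes v'))&=H(u,v)\,G(v'),\\
I_1(u)&=u\otimes\mathbf e\otimes\mathbf e,\\
I_2(u,v,v')&=u\otimes\Delta(v\otimes v')-H(u,v)\,u_0\otimes\Delta(v_0\otimes v').
\end{aligned}$$

Then $Y(I_1(u))=G(\sum_IH(u,e_I)e_I)=0$ and $Y\circ I_2=0$. Also $G(v')=Y(u_0\otimes\Delta(v_0\otimes v'))$, which completes part 1.

Given $\Phi$, put $z(v')=\Phi(u_0\otimes\Delta(v_0\otimes v'))$. Killing $I_2$ means $\Phi(u\otimes\Delta(v\otimes v'))=H(u,v)z(v')$. Killing $I_1$ then means that $z$ vanishes on $\ker G$. So $z=\phi\circ G$ and $\Phi=\phi\circ Y$. □

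Any pure tensor can be *randomized*. For uniform $r\in(\mathbb F^m)^D$,

$$x=\sum_{Z\subseteq[D]}\ \bigotimes_{i=1}^D\big(r_i+\mathbf 1[i\in Z]\,x_i\big),\tag{2}$$

and each summand is uniformly distributed.

### 2.3. Expanding planes

A *plane* is a pair $\Pi=(p,p')\in V^2$, possibly dependent. Its *random point* is $z=cp+c'p'$, with $c,c'$ uniform in $\mathbb F$.

**Lemma 3.** *A distribution on planes can be listed in time $2^{O(m)}$ with the following properties. Here $\mu$ is the law of the random point $z$, and $\theta,\Lambda>0$ depend only on $q$ and $D$.*

1. *For every real $f$ with $\mu(f)=0$, we have $\mathbb E\,(\mathbb E[f(z)\mid\Pi])^2\le\lambda\,\mu(f^2)$, where $\lambda=40/q$.*
2. *Both $\nu$ and the law of $Y(x)$, for uniform $x$, are pointwise at most $\mu/\theta$.*
3. *For every $F:V\to\mathbb F$ and every choice of linear forms $h_\Pi$ on $\operatorname{span}\Pi$,*
$$\Pr_\mu[F\ne0]\le4\Pr_\nu[F\ne0]+\Lambda\Pr[F(z)\ne h_\Pi(z)]+2/q.$$

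*Proof.* A *block* is a $Dm\times D$ matrix $X$, viewed as a $D\times D$ array of vectors $X_{i,i'}\in\mathbb F^m$. Put

$$\mathrm{Alt}(X)=\sum_{\pi\in S_D}Y(X_{1,\pi(1)}\otimes\dots\otimes X_{D,\pi(D)}).$$

In characteristic two this is multilinear and alternating in the columns. It is therefore affine along every direction of rank at most one. A pure tensor $x$, placed on the diagonal, is a block with $\mathrm{Alt}=Y(x)$.

Let $J=4^DD!$. For a list $\mathbf X$ of $J$ blocks, put $\Psi(\mathbf X)=\sum_j\mathrm{Alt}(X_j)$. We use six kinds of random lists, padded with zero blocks:

- (a) three pure tensors that agree outside a random slot, hold $v,v',v+v'$ in that slot, and are otherwise uniform;
- (b), (c) the value of $I_1$, respectively $I_2$, at uniform arguments, with each summand randomized by (2);
- (d) the preimage of a uniform $g_j$ from Lemma 2, randomized likewise;
- (e) the $D!$ pure tensors in $\mathrm{Alt}(X)$, for a uniform block $X$;
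- (f) $J$ independent uniform blocks.

A plane of *level 0* is $(\sum_{j<i}\mathrm{Alt}(X_j),\mathrm{Alt}(X_i))$, for a list of uniformly chosen kind and a uniform $i\in[J]$. By rescaling blocks, write its random point as $\Psi(\mathbf X^0)$.

For $1\le l\le D$, let $\mathbf R^l$ be uniform in column $l$ of every block and zero elsewhere, and put $\mathbf X^l=\mathbf X^{l-1}+\mathbf R^l$. Then $\mathbf X^D$ is uniform. Let $\mathbf R^{D+1}$ have independent blocks $ab^T$ with $a,b$ uniform. For $1\le l\le D+1$, a plane of *level $l$* is

$$\big(\Psi(\mathbf X^{l-1}),\ \Psi(\mathbf X^{l-1}+\mathbf R^l)-\Psi(\mathbf X^{l-1})\big).$$

When $c\ne0$, its random point is $c\,\Psi(\mathbf X^{l-1}+(c'/c)\mathbf R^l)$. We choose level $l$ with probability $\pi_l$ proportional to $q^{2l}$.

*Part 1.* Let $\mu_l$ be the law of $z$ at level $l$, and let $\mu_l^*$ be the law of $c\Psi(\mathbf X^l)$ for uniform $c\ne0$. Then $\mu_0^*=\mu_0$. At a level $1\le l\le D$, conditioning on $cc'\ne0$ gives $\mu_l^*$. At level $l+1$, the event $c\ne0=c'$ has probability at least $1/(2q)$ and also gives $\mu_l^*$. Hence

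$$\pi_l\mu_l^*\le(2/q)\,\pi_{l+1}\mu_{l+1}\qquad(0\le l\le D).$$

Split $\mathbb E[f\mid\Pi]$ according to whether $cc'=0$ and apply Cauchy–Schwarz. At level $l\le D$ its mean square is at most $(4/q)\mu_l(f^2)+2\mu_l^*(f^2)$. These levels together contribute at most $(8/q)\mu(f^2)$.

At level $D+1$, conditioning on $c\ne0$ gives $\mu_D^*$. So $\mu\ge(1-2/q)\mu_D^*$. Together with $\mu(f)=0$ and Cauchy–Schwarz, this yields

$$\mu_D^*(f)^2\le(8/q)\mu(f^2),\qquad\mu_D^*(f^2)\le2\mu(f^2).$$

Put $\bar f(\mathbf X)=\mathbb E_{c\ne0}f(c\Psi(\mathbf X))$. A nonzero linear form vanishes on $\mathbf R^{D+1}$ with probability at most $2/q$. Parseval's identity therefore gives

$$\mathbb E\big(\mathbb E_{c'}\bar f(\mathbf X^D+c'\mathbf R^{D+1})\big)^2\le\mu_D^*(f)^2+(2/q)\mu_D^*(f^2)\le(12/q)\mu(f^2).$$

After splitting off $c=0$, this level contributes at most $(2/q+24/q)\mu(f^2)$. Part 1 follows.

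*Part 2.* At level 0, use list (d) with $i=J$ and $c=c'\ne0$. Then use list (a) with $i=1$ and $c'=1$.

*Part 3.* Let $\zeta=\Pr[F(z)\ne h_\Pi(z)]$. Implied constants now depend on $q,D$, and by enlarging $\Lambda$ we may assume $\zeta$ is small. For each kind of list, with probability $1-O(\zeta)$, $F$ is linear on the span of each of its $J$ planes. In that event

$$F(\Psi(\mathbf X))=\sum_jF(\mathrm{Alt}(X_j)),$$

and $F$ respects scalar multiples of each summand and of the sum.

By (a), $G=F\circ Y$ passes the additivity test in each slot with probability $1-O(\zeta)$. We show by induction on $D$ that such a $G$ is $O(\zeta)$-close to a multi-additive map $\Phi$. Let $\Phi_v$ be a multi-additive map nearest to $G(v,\cdot)$. By induction its average distance is $O(\zeta)$. A nonzero multi-additive map is nonzero on at least a fraction $2^{-D}$ of inputs, so $\Phi_v+\Phi_{v'}=\Phi_{v+v'}$ with probability $1-O(\zeta)$. Additivity testing for $v\mapsto\Phi_v$ completes the induction.

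For each scalar $c$ and each slot, $\Phi(\dots,cx_i,\dots)-c\Phi(x)$ is multi-additive and vanishes with probability $1-O(\zeta)$. It thus vanishes identically, and $\Phi$ is $\mathbb F$-multilinear.

All pure tensors in lists (a)–(e) are individually uniform. So (b) and (c) show that $\Phi\circ I_1$ and $\Phi\circ I_2$ vanish with probability $1-O(\zeta)$, hence identically. Lemma 2 gives $\Phi=\phi\circ Y$.

By (d), $F=\phi$ outside a set of $\nu$-measure $O(\zeta)$. By (e) and (f), the same holds for $\mu_D^*$. If $\phi=0$, then $\Pr_\mu[F\ne0]\le2/q+O(\zeta)$. Otherwise Lemma 1 gives $4\Pr_\nu[F\ne0]\ge1-O(\zeta)$. □

### 2.4. Removing all large Fourier coefficients

A *view* $U$ consists of $t$ independent planes. Each element of $(\mathbb F^2)^t$ selects a point on every plane, giving $\mathbf z\in V^t$. Let $M$ be the law of $\sum_iz_i$ for $\mathbf z\sim\mu^t$.

To *perturb* $\mathbf z$, treat the coordinates independently and multiply $z_i$ by a uniform element of $\mathbb F^*$ with probability

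$$p(z_i)=\frac{t_0}t\cdot\frac{\nu(z_i)}{\mu(z_i)}.$$

This is at most 1 for $t\ge t_0/\theta$. Both $\mu$ and $\nu$ are invariant under $\mathbb F^*$, so perturbation preserves $\mu^t$.

For $f:V\to\mathbb R$, let $\tilde f(\mathbf z)$ be the expected value of $f$ at the sum of the perturbed coordinates. Let $\tilde f_U$ be the resulting function on $(\mathbb F^2)^t$.

**Lemma 4.** *For each $\tau\in(0,1)$ there are $q$ and $t_0$, depending only on $\tau$ and with $\lambda\le\tau$, such that the following holds for every $D$ and all $t\ge t_1(\tau,D)$. If $|f|\le1$ and $M(f)=0$, then with probability at least $1-\tau$ over $U$, every Fourier coefficient of $\tilde f_U$ has absolute value at most $\tau$.*

*Proof.* Put $\tau_1=\tau^4/32$ and $\sigma=\tau_1^2/64$. Choose $q$ with $\lambda\le\sigma$, and $t_0=\lceil32\ln(2/\tau)/\sigma\rceil$. Suppose the conclusion fails.

Tensor powers of a conditional expectation operator have the same second singular value as the operator itself. So Lemma 3(1) also holds with $(U,\mathbf z)$ in place of $(\Pi,z)$. In particular, the constant coefficient exceeds $\tau$ in absolute value with probability at most $\lambda/\tau^2\le\tau/2$.

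Hence, with probability at least $\tau/2$, the view is *good*: it has a nontrivial character $\chi(\sum_ih_i)$ with coefficient above $\tau$ in absolute value. Fix one for each good view. Each $h_i$ is a linear form on $\mathbb F^2$. It descends to $\operatorname{span}\Pi_i$, because $\tilde f_U$ depends only on $\mathbf z$. Write $h(\mathbf z)=(h_i(z_i))_i$.

*Short lists.* For $\ell\in\mathbb F^t$, define

$$\Gamma(\mathbf z,\ell)=\mathbb E_{c\in(\mathbb F^*)^t}\ \tilde f(c_1z_1,\dots,c_tz_t)\,\chi\Big(\sum_ic_i\ell_i\Big),$$

and let $\mathcal L(\mathbf z)=\{\ell:|\Gamma(\mathbf z,\ell)|\ge\tau/2\}$. Distinct characters have inner product at most $1/(q-1)$ in absolute value on $(\mathbb F^*)^t$. Cauchy–Schwarz gives

$$|\mathcal L|^2\tau^2/4\le|\mathcal L|+|\mathcal L|^2/(q-1),$$

so $|\mathcal L|\le8/\tau^2$.

The chosen Fourier coefficient equals $\mathbb E[\Gamma(\mathbf z,h(\mathbf z))\mid U]$. So for a good view, $h(\mathbf z)\in\mathcal L(\mathbf z)$ with probability at least $\tau/2$. Draw $\ell$ uniformly from $\mathcal L(\mathbf z)$, taking $\ell=0$ if the list is empty. The event

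$$\mathcal E:\quad U\text{ is good and }\ell=h(\mathbf z)\in\mathcal L(\mathbf z)$$

has probability at least $\tau_1$.

*The label often has large support.* If $h_i\ne0$, then $h_i(z_i)=0$ with probability $1/q$. By Markov's inequality, the subevent $\mathcal E'\subseteq\mathcal E$ on which $|\operatorname{supp}\ell|\ge\frac34|\operatorname{supp}h|$ has probability at least $\tau_1-4/q\ge3\tau_1/4$. Let $\mathcal E''$ be the part of $\mathcal E'$ on which $|\operatorname{supp}\ell|\le\sigma t$.

If $0<|\operatorname{supp}\ell|\le\sigma t$, let $u(\ell)$ be the indicator of $\operatorname{supp}\ell$ scaled to Euclidean length 1. Otherwise let $u(\ell)=0$. Since $\tilde f$ is symmetric, the coordinates of $\mathbb Eu$ are equal. Their sum is at most $\sqrt{\sigma t}$, so $\|\mathbb Eu\|_2^2\le\sigma$.

Draw two copies of $(\mathbf z,\ell)$ independently given $U$. If both lie in $\mathcal E''$, their vectors $u$ have inner product at least $1/2$. Therefore

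$$\tfrac12\Pr[\mathcal E'']^2\le\mathbb E\,\|\mathbb E[u\mid U]\|_2^2\le\sigma+\lambda\le2\sigma,$$

and $\Pr[\mathcal E'']\le\tau_1/4$. So with probability at least $\tau_1/2$, $\mathcal E$ holds and $|\operatorname{supp}\ell|>\sigma t$.

*Listed labels mostly vanish on $\nu$.* Perturbation is reversible, so in $\Gamma$ we may apply it to the character instead. Each $i$ with $\ell_i\ne0$ then contributes a factor of absolute value at most $1-p(z_i)/2$. Thus $\ell\in\mathcal L(\mathbf z)$ implies $\sum_{\ell_i\ne0}p(z_i)\le2\ln(2/\tau)$, and hence

$$\frac1t\sum_{i:\ell_i\ne0}\frac{\nu(z_i)}{\mu(z_i)}\le\frac\sigma{16}.$$

*A game.* One prover sees $\Pi$ and answers a linear form $h$ on its span. The other sees $z$ and answers $\ell\in\mathbb F$. Their payoff is

$$\mathbf 1[\ell\ne0]\Big(1-4\frac{\nu(z)}{\mu(z)}\Big)-\Lambda\,\mathbf 1[\ell\ne h(z)].$$

By Lemma 3(3), no strategy has expected payoff above $2/q\le\sigma/4$. Yet we have built a strategy for $t$ copies whose average payoff is at least $3\sigma/4$ with probability at least $\tau_1/2$.

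To apply the repetition theorem, put $Z=\Lambda+1+4/\theta$. Given $(\Pi,z)$, the verifier checks

- $\ell=h(z)$, with probability $\Lambda/Z$;
- $\ell\ne0$, with probability $1/Z$;
- $\ell=0$, with probability $4\nu(z)/(Z\mu(z))$;

and otherwise rejects. The choice of check is included in the first prover's question only. That prover's answer matters only in the first check, whose probability does not depend on $(\Pi,z)$. So the game has value at most $(\Lambda+4+\sigma/4)/Z$.

Our strategy ignores the choices of check. By Chebyshev's inequality, its fraction of wins is within $\sigma/(4Z)$ of $(\Lambda+4+\text{average payoff})/Z$, except with probability $O(Z^2/(\sigma^2t))$. For large $t$ it therefore exceeds the value by $\sigma/(4Z)$ with probability at least $\tau_1/4$. This contradicts the repetition theorem. □

Let $K=2^r$. Choose a view and a uniform $\mathbb F_2$-linear map $L:\mathbb F_2^r\to(\mathbb F^2)^t$. Let $v_a$ be the sum of the points selected by $La$, so that $a\mapsto v_a$ is $\mathbb F_2$-linear. For $a\ne0$, let $\tilde v_a$ be the sum after perturbation, performed independently for each $a$. Both have law $M$.

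**Lemma 5.** *Let $1\le Q\le K$, let $s\ge1$ be an integer, and take $\tau$ small enough in terms of $K,s$. If $M(g)=0$, $|g|\le2Q$ and $M(g^2)\le Q$, then for an independent uniform $h\in\mathbb F_2^r$,*

$$\mathbb E\Big(\sum_{a\ne0}(-1)^{h\cdot a}g(\tilde v_a)\Big)^{2s}=O_s\big((KQ)^s\big).$$

*Proof.* It suffices to bound the sum of $|\mathbb E\prod_jg(\tilde v_{a_j})|$ over tuples $(a_1,\dots,a_{2s})$ of nonzero vectors. For a tuple of rank $\varrho$, let $I$ index a basis of its span.

Suppose first that the vectors outside $I$ fail to span some $a_i$ with $i\in I$. Then $a_i$ occurs only once, so its factor can be replaced by $\tilde g_U(La_i)$. Choose hyperplanes $H_1,H_2$ avoiding $a_i$, the first containing the other vectors of $I$ and the second containing the vectors outside $I$. Fix $U$, the coins used in the other perturbations, and $L$ on $H_1\cap H_2$.

If $H_1\ne H_2$, the expectation has the form

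$$\mathbb E\,\tilde g_U(x+x'+x_0)G_1(x)G_2(x'),$$

with $x,x'$ independent and uniform. By Parseval, its absolute value is at most $\|G_1\|_2\|G_2\|_2$ times the largest absolute Fourier coefficient of $\tilde g_U$. If $H_1=H_2$, the expectation is a fixed multiple of the constant coefficient. In either case Lemma 4 bounds the term by $2\tau(2Q)^{2s}$. For small $\tau$, all such terms sum to at most 1.

Otherwise the tuple contains two disjoint bases, so $\varrho\le s$. Given $U$, the variables $\tilde v_a$ indexed by one basis are independent and identically distributed. Put $G_U=\mathbb E[g(\tilde v_a)^2\mid U]$. Cauchy–Schwarz between the two bases bounds the term by $(2Q)^{2s-2\varrho}\,\mathbb EG_U^\varrho$.

Now $0\le G_U\le4Q^2$, its mean is at most $Q$, and its variance is at most $16\lambda Q^4$. Hence $\mathbb EG_U^\varrho\le2(2Q)^\varrho$ for small $\tau$. There are $O_s(K^\varrho)$ tuples of rank $\varrho$, and $K^\varrho Q^{2s-\varrho}\le(KQ)^s$. □

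### 2.5. The hard matrix

*Proof* **(of Theorem 1).** Let $K=2^r$ satisfy $1/(8kw)<K\le1/(4kw)$. Let $Q=2^b$ be the least power of two with $1/Q\le\max(\eta/4,\beta,\rho)$. Then $4\le Q\le12/(\eta+\beta+\rho)$, so for small $w$,

$$Q/K\le96k\,\eta^2w^\delta\le1.\tag{3}$$

Put $s=\lceil2\kappa/\delta\rceil$. Choose the remaining constants in this order: $\tau$ from Lemma 5; $q,t_0$ from Lemma 4; a small $\xi$ depending on $K,s,t_0$; an arbitrary multiple $D$ of 3; and a large $t$. Write $\chi^*(v)=\chi(\phi^*(v))$.

**Records.** A *seed* consists of $U$, $L$, the perturbations and the following signs. Whenever a point $z_i$ is multiplied by $c$, draw $(c_0,j)$ uniformly among the pairs with $c_0\ne0$ and $c_0g_j=z_i$. Guess that $\phi^*(z_i)=c_0b_j$. Let $\sigma_a$ be the product of the signs $\chi((c-1)c_0b_j)$ over the changes made in forming $\tilde v_a$.

By the definition of $p(z)$, the expected number of wrong guesses in a seed is at most $Kt_0\xi$. If there are none, then

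$$\sigma_a=\chi^*(\tilde v_a)(-1)^{h^*\cdot a},\tag{4}$$

where $h^*\in\mathbb F_2^r$ is defined by $\chi^*(v_a)=(-1)^{h^*\cdot a}$. A record is a seed together with an independent uniform $h\in\mathbb F_2^r$. Call it *rare* if $h=h^*$, which has probability $1/K$.

**Features.** A *frame* $W:\mathbb F_2^b\to V$ is distributed as the map $a\mapsto v_a$ with $b$ in place of $r$. Define $u^*(W)\in\mathbb F_2^b$ by $\chi^*(W(a))=(-1)^{a\cdot u^*(W)}$. Features are pairs $(W,u)$ with $u\in\mathbb F_2^b$. Define three probability vectors:

$$\begin{aligned}
P_0(W,u)&=\Pr[W]/Q,\\
P_1(W,u)&=\Pr[W]\,\mathbf 1[u=u^*(W)],\\
P_2(W,u)&=\Pr[W]\,\mathbf 1[u\ne u^*(W)]/(Q-1).
\end{aligned}$$

Then $P_1$ and $P_2$ have disjoint supports, and $P_0=P_1/Q+(1-1/Q)P_2$.

For a vector $y$ indexed by features, put

$$\hat y(W,a)=\mathbb E_u\,y(W,u)(-1)^{a\cdot u},\qquad f_y(v)=\sum_{0\ne a\in\mathbb F_2^b}\mathbb E[\hat y(W,a)\mid W(a)=v].$$

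Each $W(a)$ with $a\ne0$ has law $M$. So for $\|y\|_\infty\le1$, Parseval and Fourier inversion give

$$|f_y|\le Q,\qquad M(f_y^2)\le Q,\qquad M(f_y\chi^*)=\langle y,P_1-P_0\rangle.\tag{5}$$

**Columns.** The column of record $j$ is defined by the identity, linear in $y$,

$$\langle y,A_{\cdot,j}\rangle=\langle y,P_0\rangle+\frac1K\sum_{0\ne a\in\mathbb F_2^r}(-1)^{h\cdot a}\sigma_af_y(\tilde v_a).$$

This does not use $\phi^*$. There are $2^{O(m)}$ features and possible records. Repeat the records with multiplicities that approximate their distribution within total variation $\xi$. The whole matrix is computable in time $2^{O(m)}$.

**The noise.** Put $N'_{\cdot,j}=A_{\cdot,j}-P_1$ for rare records and $N'_{\cdot,j}=A_{\cdot,j}-P_0$ for the others. Fix $y$ with $\|y\|_\infty\le1$, and let $g=f_y\chi^*-M(f_y\chi^*)$. For a seed with no wrong guess, (4) and (5) give

$$\langle y,N'_{\cdot,j}\rangle=\frac1K\sum_{a\ne0}(-1)^{(h+h^*)\cdot a}g(\tilde v_a)-\frac1K\langle y,P_1-P_0\rangle.$$

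For every record the left side is at most $Q+2$ in absolute value. The vector $h+h^*$ is uniform and independent of the seed, and $g$ satisfies the hypotheses of Lemma 5. For small $\xi$, therefore,

$$\frac1n\sum_j\langle y,N'_{\cdot,j}\rangle^{2s}=O_s\big((Q/K)^s\big).\tag{6}$$

Apply Hölder's inequality and maximize over $y$. By (3), every set $T$ with $|T|\ge w^\kappa n$ satisfies

$$\frac1{|T|}\Big\|\sum_{j\in T}N'_{\cdot,j}\Big\|_1=O_s\big(w^{-\kappa/(2s)}\sqrt{Q/K}\big)=O_{s,k}(\eta w^{\delta/4})\le\eta/2.$$

**The factorization.** Take $B_{\cdot,1}=P_1$, and let $S_1,S_2$ be the supports of $P_1,P_2$. The rare records form $T_1$ and are pure. At least one of three cases applies.

- If $1/Q\le\eta/4$, take $B_{\cdot,2}=P_2$ and declare the other records pure for it. This adds at most $\|P_0-P_2\|_1=2/Q\le\eta/2$ to the noise. This case covers $\beta=\rho=0$.
- If $1/Q\le\rho$, take $B_{\cdot,2}=P_0$. All records are pure, and A1 holds with mass $1-1/Q\ge3/4$.
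- If $1/Q\le\beta$, take $B_{\cdot,2}=P_2$ and give the other records coefficients $(1/Q,1-1/Q)$. For every $j$, append the column $P_0-(A_{\cdot,j}-P_0)/(Q-1)$. Its signal is $P_2$ if $j$ is rare and $P_0$ otherwise. This supplies pure records for $P_2$ and preserves (6).

In each case both basis vectors have a fraction at least $1/(4K)$ of pure records. For each of the remaining $k-2$ basis vectors, add one fresh feature and as many noiseless pure records as the two-vector instance has columns. This preserves (6) and leaves every pure fraction at least $1/(4kK)\ge w$. So A1–A3 and (1) hold.

**Decoding.** Run the assumed algorithm and try each output column. Consider one within $1/10$ of $P_1$. For each frame, choose the label $u$ with the largest entry. A wrong choice costs at least $\Pr[W]$ in $\ell_1$ error, so wrong frames have probability at most $1/10$.

Let $\tilde\chi(v)$ be the majority value of $(-1)^{u_1}$ conditional on $W(e_1)=v$. Then $\tilde\chi=\chi^*$ outside a set of $M$-measure at most $1/5$.

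Let $v'$ be a sum of $t-1$ independent samples of $\mu$, and put

$$\mathrm{err}(z)=\Pr[\tilde\chi(z+v')\ne\chi^*(z+v')].$$

Its $\mu$-mean is at most $1/5$. Its variance is at most $1/t$, because the centred functions $\mathrm{err}(z_i)$ are $t$ orthogonal projections of a single indicator. So $\mathrm{err}(z)\le0.24$ outside a set of $\mu$-measure at most $625/t$. Since $\mu(0)\ge q^{-2}$, this set misses 0 for large $t$. Outside it, the majority value of $\tilde\chi(z+v')\tilde\chi(v')$ is $\chi^*(z)$.

By Lemma 3(2), we now know $\chi^*(Y(x))$ for all but a fraction $625/(\theta t)<2^{-D-1}$ of the $x$. Taking a majority over $r$ in (2) gives it for every $x$. Lemma 2(1) then gives $\chi(c\phi^*(g_j))$ for all $c$ and $j$. These values determine $\phi^*$, and hence $x^*$, which we check against the system.

The total time is $2^{O(m)}$ with $m=O(n_1^{3/D})$. Here $n_1$ is bounded by a polynomial in $n_0$ that does not depend on $D$. Taking $D$ large and repeating the isolation step polynomially often proves the theorem. □

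## 3. SplitNMF: an algorithm that meets the bound

### 3.1. Notation

Round $w$ up so that $u=wn$ is an integer. Then $u\le n/2$. A set with fewer than $u$ elements is the difference of two nested sets with sizes in $[u,2u]$, the smaller of size $u$. So (1) implies

$$\Big\|\sum_{j\in T}N_{\cdot,j}\Big\|_1\le3\eta\max(|T|,u)\quad\text{for every }T.\tag{7}$$

Implied constants now depend only on $k,p_0$. A quantity is $o(1)$ if it tends to 0 with the constant $c$ of Theorem 2. In particular $\eta,\beta,\rho=o(1)$. A set $R$ of records *represents* a nonempty $L\subseteq[k]$ if it differs from $\bigcup_{l\in L}T_l$ in $O(\eta u)$ records. We write $A_R$ for the corresponding submatrix, and $x(S)=\sum_{i\in S}x_i$.

For a matrix $X$, let $\|X\|_\square$ be the maximum of $y^TXz$ over sign vectors. Let $\|X\|_{\rm sdp}$ be the maximum of $\sum X_{ij}\langle y_i,z_j\rangle$ over unit vectors. Grothendieck's theorem (see Pisier, 2012) gives $\|X\|_\square\le\|X\|_{\rm sdp}\le2\|X\|_\square$. It also gives probability vectors $\omega,\omega'$ such that for all real $y,z$,

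$$|y^TXz|\le2\|X\|_\square\Big(\sum_i\omega_iy_i^2\Big)^{1/2}\Big(\sum_j\omega'_jz_j^2\Big)^{1/2}.\tag{8}$$

Alon & Naor (2006) find, in polynomial time, sign vectors attaining an absolute constant fraction of $\|X\|_\square$.

### 3.2. The algorithm

Let $g=g(k,p_0)$ be the constant in Lemma 7 below, and put $h=g/(8k)$. Start with $R=[n]$.

1. **Weight the features.** Find $\omega\ge0$ with $\sum_i\omega_i\le k+1$, and a decomposition $A_R=P+N'+N''$ with
$$P_{ij}\le\omega_i,\qquad N'N'^T\preceq576\eta^2|R|\operatorname{diag}(\omega),\qquad\|N''\|_{\rm sdp}\le12\eta u.$$
2. **Form three tests.** Let $a$ be the average column of $A_R$, and put $c_1=p_0/(8(k+1))$. The first test is the indicator of $\{i:a_i\le c_1\omega_i\}$. Apply Alon–Naor to $A_R-a\mathbf 1^T$. The indicators of the positive and negative row signs are the other two tests.
3. **Split.** Look for a test $y$ and a multiple $\vartheta\in[0,1]$ of $h$ such that at least $u/2$ of the values $y\cdot A_{\cdot,j}$, $j\in R$, lie on each side of $\vartheta$, and fewer than $u/2$ lie within $2h$ of it. If they exist, split $R$ at $\vartheta$ and recurse on both parts.
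4. **Average.** If there is no such split, output $a$.

Step 1 is a semidefinite program. The arbitrarily small error made in solving it is absorbed by the $O(\eta)$ terms below.

**Lemma 6.** *The program in Step 1 is feasible.*

*Proof.* If $|T|\ge u$, then (7) gives $\|N_T\|_\square\le6\eta|T|$. Apply (8). At least half the columns have $\omega'_j\le2/|T|$, and on those columns

$$\sum_j(y\cdot N_{\cdot,j})^2\le288\eta^2|T|\sum_i\omega_iy_i^2.$$

Start with $T=R$, remove these columns, and repeat until fewer than $u$ remain. The successive sizes sum to at most $2|R|$. So the removed columns form a valid $N'$ for a weight vector $\bar\omega$ of total mass at most 1. By (7), the remaining columns form a valid $N''$. Take $P=(BC)_R$ and $\omega=\bar\omega+\sum_lB_{\cdot,l}$. □

**Lemma 7.** *There is $g=g(k,p_0)>0$ such that, if $R$ represents $L$ and $|L|\ge2$, one of the three tests has $y\cdot(B_{\cdot,l}-B_{\cdot,l'})\ge g$ for some $l,l'\in L$.*

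*Proof.* Put $c_2=c_1p_0/8$. For $y\in[0,1]^d$ and $j\in T_l$, A2 gives

$$|y\cdot((BC)_{\cdot,j}-B_{\cdot,l})|\le k\beta.\tag{9}$$

Suppose first that for some $l\in L$, the set $T=T_l\cap R$ has relative size $\pi=|T|/|R|\le c_2$. Note that $|T|\ge u/2$ and $\pi\ge w/2$. Let $y$ be the first test and put $S=\{i\in S_l:y_i=0\}$. A record outside $T_l$ has signal mass at most $\beta+\rho$ on $S_l$. Hence

$$c_1\omega(S)\le a(S)\le\pi+\beta+\rho+6\eta.$$

It follows that $\omega(S)\le p_0/8+o(1)$, and that

$$\frac{\eta^2\omega(S)}\pi\le\frac1{c_1}\Big(\eta^2+\frac{2\eta^2(\beta+\rho+6\eta)}w\Big)=o(1).$$

This is the only step that needs the relation between $\eta$ and $w$. Average the decomposition of Step 1 over $T$, and use (7) and (9):

$$B_{\cdot,l}(S)\le\omega(S)+24\eta\sqrt{\omega(S)/\pi}+O(\eta+\beta)\le p_0/8+o(1).$$

Thus $y\cdot B_{\cdot,l}\ge p_0/2$. On the other hand, $y\cdot a\le c_1(k+1)=p_0/8$, and $y\cdot a$ is within $o(1)$ of a convex combination of the values $y\cdot B_{\cdot,l'}$, $l'\in L$. One of these values is therefore at most $p_0/4$.

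Now suppose every $l\in L$ has relative size above $c_2$. For distinct $l,l'\in L$, the indicator of $S_l$ separates their basis vectors by at least $(1-\rho)p_0$. So on one of the two clusters, the average of $A_{\cdot,j}(S_l)$ differs from $a(S_l)$ by at least $p_0/3$. This gives

$$\|A_R-a\mathbf 1^T\|_\square\ge c_2p_0|R|/3.$$

One of the last two tests therefore has $\sum_{j\in R}|y\cdot(A_{\cdot,j}-a)|\ge c_3|R|$, with $c_3=c_3(k,p_0)>0$. By (7) and (9), this sum is at most

$$|R|\Big(\max_{l,l'\in L}y\cdot(B_{\cdot,l}-B_{\cdot,l'})+o(1)\Big).$$

Take $g=\min(p_0/4,c_3/2)$. □

*Proof* **(of Theorem 2).** Fix a test $y$. Apply (7) to the records with $y\cdot N_{\cdot,j}>h/2$, and to those with $y\cdot N_{\cdot,j}<-h/2$. Each set has size at most $6\eta u/h$. With (9), this shows that, apart from $O(\eta u)$ exceptions, every $j\in T_l$ has

$$|y\cdot A_{\cdot,j}-y\cdot B_{\cdot,l}|\le h.$$

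Suppose $R$ represents $L$ and Step 3 accepts $(y,\vartheta)$. No $y\cdot B_{\cdot,l}$ with $l\in L$ can lie within $h$ of $\vartheta$, since that would put at least $u/2$ records within $2h$ of it. So each cluster falls on one side, up to $O(\eta u)$ exceptions. Each side has at least $u/2$ records and thus receives a cluster. The two parts therefore represent a partition of $L$ into nonempty sets. In particular the depth is less than $k$, and the accumulated exceptions remain $O(\eta u)$.

If $|L|\ge2$, Lemma 7 gives a test for which two consecutive values $y\cdot B_{\cdot,l}$ are at least $g/k=8h$ apart. Some multiple of $h$ between them is more than $3h$ from both, and Step 3 accepts it.

The algorithm thus ends with $k$ sets, each representing a single basis vector. By (7) and A2, their averages have error $O(\eta+\beta)$.

For the exponential-time statement, replace the three tests by all $y\in\{0,1\}^d$. The indicators of the sets $S_l$ then give the conclusion of Lemma 7 directly, and the rest of the proof needs only $\eta,\beta,\rho=o(1)$. □
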